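# Adaptive Minimax Test of Independence against Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—We test the independence of the components of a $d$-dimensional vector, with $d\ge2$ fixed. The alternatives are positively dependent $\beta$-Hölder densities supported in $[0,1]^d$ and separated in $L_1$ from the product of their marginals. For unrestricted dependence the rate of testing is $n^{-2\beta/(4\beta+d)}$. We show, for every $\beta>0$ and every large enough Hölder radius, that the classical notions of positive dependence replace $d$ by an effective dimension. It equals $d$ for orthant dependence, $\min(d,8)$ for association, and $4d/(d+3)$ for sequential regression dependence. For conditionally increasing vectors the rate is $n^{-1/2}$ up to a power of $\log n$. In the first three cases we also determine the rate at levels $\alpha_n$ with $\log(1/\alpha_n)=n^{o(1)}$, and the price of adapting to $\beta$ in a compact interval. Under association and at a fixed level, this price disappears if and only if $d\ge8$. A single test, whose level holds in finite samples, attains all the adaptive upper bounds.

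**Keywords:** independence hypothesis testing, adaptive minimax testing, association, regression dependence, curse of dimensionality.

**Mathematics Subject Classification:** primary 62G10, 62G20; secondary 60E15, 62H15.

## 1. INTRODUCTION

Suppose that we observe $n$ independent copies of a vector $X=(X_1,\dots,X_d)$ with density $f$ supported in $[0,1]^d$. Let $f_j$ and $F_j$ be the density and the distribution function of $X_j$, let $f_J$ be the density of $X_J=(X_j)_{j\in J}$, and put $f_0(x)=f_1(x_1)\cdots f_d(x_d)$. We test

$$H_0:\ X_1,\dots,X_d\ \text{are independent}$$

against the smooth densities for which $\delta(f)=\|f-f_0\|_1$ exceeds a given radius.

The minimax study of independence testing goes back to Ingster [12] and Ermakov [9]. For smoothness $\beta$, the smallest detectable radius is of order $n^{-2\beta/(4\beta+d)}$. Yodé [23, 24], working in $L_2$ with $d>2$ and $\beta>d/4$, let the level $\alpha_n$ tend to zero. In the rate of [24], adaptation to $\beta$ adds $\log\log n$ to $\log(1/\alpha_n)$. Later work gave optimal kernel and permutation tests [1, 4, 14] and, for goodness of fit, rates with prescribed errors [13].

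The motivation in [24] comes from the random normalizing factors of Lepski [16] and Hoffmann and Lepski [11]. Under independence $f$ can be estimated at the univariate rate, and a test is used to certify the gain. However, the accuracy that can be certified is limited by the rate of testing, whose exponent tends to zero as $d$ grows. We ask whether a purely qualitative assumption on the dependence removes this obstacle.

The classical assumptions of this kind are the notions of positive dependence that start with Lehmann [15]. Say that $X_k$ is *stochastically increasing* in $X_J$ if some version of the conditional law makes $\mathbb P\{X_k>t\mid X_J=x\}$ nondecreasing in $x\in\mathbb R^J$ for all $t$. We consider four classes.

- $\mathcal O$ (*orthant dependence*): every upper and every lower orthant is at least as probable under $f$ as under $f_0$.
- $\mathcal A$ (*association* [10]): $\operatorname{Cov}(G(X),H(X))\ge0$ for all bounded nondecreasing $G,H$.
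- $\mathcal R$ (*sequential regression dependence*, or conditional increase in sequence [3]): each $X_k$ is stochastically increasing in $(X_1,\dots,X_{k-1})$.
- $\mathcal C$ (*conditional increase* [17]): each $X_k$ is stochastically increasing in $X_J$ for every $J\not\ni k$.

It is classical that $\mathcal C\subset\mathcal R\subset\mathcal A\subset\mathcal O$; see [3, 10]. We know of no minimax rates for smooth alternatives in these classes. We prove that, at a fixed level and for a large enough Hölder radius, the rate for the class $\mathcal P$ is $n^{-2\beta/(4\beta+d_{\mathcal P})}$, where:

| $\mathcal P$ | $\mathcal O$ | $\mathcal A$ | $\mathcal R$ | $\mathcal C$ |
|---|---|---|---|---|
| $d_{\mathcal P}$ | $d$ | $\min(d,8)$ | $4d/(d+3)$ | $0$, up to logarithms |

Thus orthant dependence does not help. Association does not improve the exponent up to dimension eight, and beyond that dimension the exponent stays constant. Regression dependence helps already for $d=2$.

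The mechanism is as follows. An oscillating perturbation of a product density is positively dependent only if a smooth positive trend accompanies it. Sample covariances detect this trend once it exceeds $n^{-1/2}$. An oscillation of amplitude $a$ and width $h$ needs a trend of order $ah^d$ in $\mathcal O$ and $ah^2$ in $\mathcal A$. In $\mathcal R$ the least favorable oscillations are elongated, although the smoothness is isotropic.

Several ideas come from earlier work. Monotonicity is known to reduce the cost of testing uniformity on the discrete cube [19], and ferromagnetism that of testing independence in Ising models [6]. Lemma 2 is a form of Newman's inequality [18, 5], which was combined with smoothing in [2] to compare distribution functions. Our statistics use sample splitting as in [20] and symmetry as in [8]. The adaptation scheme follows [21, 24]. The first term in (15) is an elementary fixed-dimensional relative of Talagrand's correlation inequality [22].

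We work under the following assumptions.

**Assumption 1.** *The dimension $d\ge2$ is fixed and $f\in\Sigma(\beta,L)$, where $0<\beta_*\le\beta\le\beta^*<\infty$. Here $\Sigma(\beta,L)$ is the set of densities on $\mathbb R^d$ that vanish outside $[0,1]^d$ and satisfy, with $m=\lceil\beta\rceil-1$,*

$$\|f\|_{C^\beta}=\max_{|i|\le m}\|D^if\|_\infty+\max_{|i|=m}\sup_{x\ne y}\frac{|D^if(x)-D^if(y)|}{\|x-y\|^{\beta-m}}\le L.$$

**Assumption 2.** *The level satisfies $\alpha_n\le1/2$ and $\ell=\log(1/\alpha_n)=n^{o(1)}$.*

Assumption 2 covers fixed levels and all polynomially decreasing ones. No lower bound on $f$ or on its marginals is assumed.

## 2. MINIMAX AND ADAPTIVE MINIMAX FRAMEWORK

### 2.1. Minimax Testing Approach

Let $\mathcal T(\alpha_n)$ be the set of tests $\Delta_n$ that reject with probability at most $\alpha_n$ under every product distribution on $[0,1]^d$. For a class $\mathcal P$, the error of the second kind is

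$$\gamma(\Delta_n,\mathcal P,\beta,\rho)=\sup\big\{\mathbb P_f^n\{\Delta_n=0\}:\ f\in\Sigma(\beta,L)\cap\mathcal P,\ \delta(f)\ge\rho\big\}.$$

**Definition 1.** A sequence $\varphi=\varphi(n,\beta)$ is a *minimax rate of testing* for $\mathcal P$, attained by $\Delta_n^*\in\mathcal T(\alpha_n)$, if for every $\varepsilon>0$ there are $C_*,C^*>0$ such that

$$\liminf_{n\to\infty}\Big[\alpha_n+\inf_{\Delta_n\in\mathcal T(\alpha_n)}\gamma(\Delta_n,\mathcal P,\beta,C_*\varphi)\Big]\ge1-\varepsilon,\tag{1}$$

$$\limsup_{n\to\infty}\gamma(\Delta_n^*,\mathcal P,\beta,C^*\varphi)\le\varepsilon.\tag{2}$$

### 2.2. Adaptive Minimax Approach

**Definition 2.** Let $\beta_*<\beta^*$. The family $\varphi(n,\beta)$ is an *adaptive minimax rate of testing* for $\mathcal P$ if (1) and (2) hold with $\gamma$ replaced by its supremum over $\beta\in[\beta_*,\beta^*]$. The tests may not depend on $\beta$.

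## 3. MAIN RESULTS

The rates involve a parameter $\lambda$. It equals $\ell$ when $\beta$ is known and $\ell+\log\log n$ when it is not. Put

$$\varphi_{\mathcal O}=\Big(\frac{\sqrt\lambda}{n}\Big)^{\frac{2\beta}{4\beta+d}},\qquad 
\varphi_{\mathcal A}=\min\Big\{\varphi_{\mathcal O},\Big(\frac\ell n\Big)^{\frac{\beta}{2\beta+4}}\Big\},\qquad 
\varphi_{\mathcal C}=\sqrt{\frac\ell n},$$

$$\varphi_{\mathcal R}=\varphi_d,\qquad\text{where}\quad\varphi_k=\Big(\frac{\lambda^2\ell^{k-1}}{n^{k+3}}\Big)^{\frac{\beta}{2\beta(k+3)+2k}},\quad 2\le k\le d.$$

### 3.1. Minimax Procedure

Let $n\ge16$ and $N=\lfloor n/5\rfloor$. Split the sample into a pilot part of size $N$ and two groups of $N$ pairs.

For $0<u<1$, let $\hat x_j(u)$ be the $\lceil Nu\rceil$th order statistic of the $j$th coordinate in the pilot part. Set $\hat x_j(0)=0$ and $\hat x_j(1)=1$. With $r_n=\lfloor\frac12\log_2n\rfloor$, define the scores

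$$\hat\tau_j(x)=\sum_{r=1}^{r_n}r\Big(\mathbf 1\{x>\hat x_j(1-2^{-r})\}-\mathbf 1\{x\le\hat x_j(2^{-r})\}\Big).$$

Call $[2^{-r-1},2^{-r}]$ and its mirror image about $1/2$ the *layers of order $r$*. For $M\ge1$, cut each layer of order $r<r_n$ into $\lceil M/r^2\rceil$ equal parts, and keep the two end intervals of length $2^{-r_n}$. Applying $\hat x_j$ to the endpoints gives a partition of the $j$th axis into $O(M+\log n)$ intervals. Products of the nondegenerate intervals are called *$M$-cells*.

All our statistics have the same form. Take a nonempty set $J$, an index $k\notin J$, and Hilbert-valued maps $\Phi,\Psi$. To a pair $(X,X')$ attach

$$\xi=\tfrac12\big(\Phi(X_J)-\Phi(X'_J)\big)\otimes\big(\Psi(X_k)-\Psi(X_k')\big).$$

Let $\hat\theta$ be the average of $\xi$ over the first group, and let $\xi_1,\dots,\xi_N$ be its values on the second. With $0/0=0$, put

$$Y_i=\langle\hat\theta,\xi_i\rangle,\qquad T=\sum_{i=1}^NY_i\Big/\Big(\sum_{i=1}^NY_i^2\Big)^{1/2}.$$

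Fix an even $C^\infty$ kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta^*\rceil$. Write $K_h=h^{-1}K(\cdot/h)$. We use three types of statistics, each for all admissible $(J,k)$:

- **(a)** $J=\{j\}$, $\Psi(y)=y$, and either $\Phi(x)=x$ or $\Phi(x)=\hat\tau_j(x)$;
- **(b)** $\Psi(y)=K_h(\cdot-y)\in L_2(\mathbb R)$ and $\Phi(x)=\bigotimes_{j\in J}K_h(\cdot-x_j)\in L_2(\mathbb R^J)$;
- **(c)** $\Psi(y)=K_h(\cdot-y)$ and $\Phi(x)=\mathbf 1_{Q(x)}/|Q(x)|\in L_2(\mathbb R^J)$, where $Q(x)$ is the $M$-cell containing $x$ and $|\cdot|$ is Lebesgue measure.

Here $1/h$ and $M$ are powers of two in $[1,n^2]$. A family of $\pi_n$ statistics of types (b) and (c) defines a test as follows. It rejects if some statistic of type (a) exceeds $\sqrt{2\log(4d^2/\alpha_n)}$, or if some member of the family exceeds $\sqrt{2\log(2\pi_n/\alpha_n)}$.

Let $[x]$ be the largest number $2^i$, $i\in\mathbb Z$, not exceeding $x$, and put

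$$h_0=[\varphi_{\mathcal O}^{1/\beta}],\qquad h_k=[\varphi_k^{1/\beta}],\qquad M_k=\big[\sqrt{\ell/n}\;h_k^{-\beta-1}\big],\quad 2\le k\le d.\tag{3}$$

The test $\Delta_{n,\beta}$ uses type (b) with $h=h_0$ and type (c) with $(M,h)=(M_k,h_k)$, $2\le k\le d$, all computed with $\lambda=\ell$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\lambda=\ell$, and let $L\ge L_0$, where $L_0$ depends only on $d$ and $\beta^*$. For $\mathcal P\in\{\mathcal O,\mathcal A,\mathcal R\}$, the minimax rate of testing is $\varphi_{\mathcal P}$, and $\Delta_{n,\beta}$ attains it. For $\mathcal P=\mathcal C$, (1) holds with $\varphi_{\mathcal C}$ and (2) holds with $\varphi_{\mathcal C}(\log n)^{d^2}$.*

### 3.2. Adaptive Minimax Procedure

Let $\Delta_n^*$ be the test that uses all statistics of types (b) and (c), so that $\pi_n=O(\log^2n)$. It does not depend on $\beta$, $L$ or $\mathcal P$.

**Theorem 2.** *For every $n\ge16$ and $\alpha_n\in(0,1)$, the tests $\Delta_n^*$ and $\Delta_{n,\beta}$ belong to $\mathcal T(\alpha_n)$.*

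**Theorem 3** (Upper bound). *Let Assumptions 1 and 2 hold and let $\lambda=\ell+\log\log n$. For every $\varepsilon>0$ there is $C^*$ such that, for $\mathcal P\in\{\mathcal O,\mathcal A,\mathcal R\}$,*

$$\limsup_{n\to\infty}\sup_{\beta\in[\beta_*,\beta^*]}\gamma(\Delta_n^*,\mathcal P,\beta,C^*\varphi_{\mathcal P})\le\varepsilon.$$

*For $\mathcal P=\mathcal C$ the same holds with $\varphi_{\mathcal C}(\log n)^{d^2}$. The bound with $\varphi_{\mathcal O}$ holds without any assumption on the dependence.*

**Theorem 4** (Lower bound). *Let Assumptions 1 and 2 hold, with $\beta_*<\beta^*$ and $L\ge L_0$, and let $\lambda=\ell+\log\log n$. For every $\varepsilon>0$ there is $C_*>0$ such that, for $\mathcal P\in\{\mathcal O,\mathcal A,\mathcal R,\mathcal C\}$,*

$$\liminf_{n\to\infty}\Big[\alpha_n+\inf_{\Delta_n\in\mathcal T(\alpha_n)}\sup_{\beta\in[\beta_*,\beta^*]}\gamma(\Delta_n,\mathcal P,\beta,C_*\varphi_{\mathcal P})\Big]\ge1-\varepsilon.$$

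*This remains true if the level is required only at the product densities in $\Sigma(\beta^*,L)$.*

**Remark 1.** Theorems 2–4 give the adaptive minimax rates for $\mathcal O$, $\mathcal A$ and $\mathcal R$. For $\mathcal C$ they give the exponent of $n$, and the exact logarithmic factor remains open.

**Remark 2.** At a fixed level, adaptation in $\mathcal R$ costs the factor $(\log\log n)^{\beta/(\beta(d+3)+d)}$. In $\mathcal A$ it costs $(\log\log n)^{\beta/(4\beta+d)}$ for $d\le7$, and only a constant for $d\ge8$. For $d\ge9$, the covariance statistics (a) alone are optimal against all smooth associated alternatives.

**Remark 3.** The univariate estimation rate $n^{-\beta/(2\beta+1)}$ corresponds to $d_{\mathcal P}=2$. Hence, at a fixed level, independence can be tested to the accuracy of the product estimator exactly when $d=2$ in $\mathcal O$ and $\mathcal A$, when $d\le3$ in $\mathcal R$, and for every $d$ in $\mathcal C$.

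**Remark 4.** With the $L_2$ distance of [24], Theorem 1 remains true for $\mathcal O$, and for $\mathcal A$ when $\beta\le2$. This is proved in Section 4.6.

## 4. PROOFS OF THEOREMS

Positive constants $c,C$ may depend on $d,\beta_*,\beta^*,L,K,\varepsilon$ and may change from line to line. Except in Section 4.1, $n$ is large. Substitution in (3) gives, uniformly in $\beta$,

$$\frac{\sqrt{\ell/n}}{M_kh_k}\asymp\varphi_k,\qquad \frac{\lambda M_k^{k-1}}{n^2h_k}\asymp\varphi_k^4.\tag{4}$$

Moreover, $M_k=n^{3/(2\beta(k+3)+2k)+o(1)}$, and $4k/(k+3)$ increases with $k$. Therefore

$$n^c\le M_k\le\varphi_k\,n^{3/4+o(1)},\qquad \varphi_2\ge n^{-1/2+c},\qquad\varphi_{k-1}\le n^{-c}\varphi_k\quad(k\ge3).\tag{5}$$

All the parameters in (3) lie in the range used by $\Delta_n^*$.

### 4.1. Proof of Theorem 2

Under $H_0$, exchanging $X_k$ and $X_k'$ preserves the law of a pair and changes the sign of $\xi$. Given the pilot part and the first group, the $Y_i$ are therefore independent and symmetric. Conditioning also on the $|Y_i|$, Hoeffding's inequality gives $\mathbb P\{T>\sqrt{2x}\}\le e^{-x}$. There are at most $2d^2$ statistics of type (a), so a union bound proves the theorem. □

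### 4.2. The Test Statistics under the Alternative

Let $\Omega_n$ be the event that

$$\tfrac12(u'-u)\le F_j(\hat x_j(u'))-F_j(\hat x_j(u))\le2(u'-u)\tag{6}$$

for all $j$ and all $u,u'\in[0,1]$ with $u'-u\ge n^{-4/5}$. The middle term is a sum of at least $cn^{1/5}$ uniform spacings. Chernoff's inequality and a union bound over pairs of order statistics give $\mathbb P(\Omega_n)\to1$, uniformly in $f$. From now on we condition on a pilot part in $\Omega_n$.

Put $\theta=\mathbb E\xi=\int\Phi\otimes\Psi\,(f_{J\cup\{k\}}-f_Jf_k)$. Let $D=1$ for type (a), $D=h^{-d}$ for type (b), and $D=(M+\log n)^{|J|}/h$ for type (c).

**Lemma 1.** *If $x\ge1$ and $\|\theta\|^2\ge C(\sqrt{Dx}+x)/n$ with $C$ large enough, then $\mathbb P\{T\le\sqrt{2x}\}\le\varepsilon$.*

*Proof.* We first check that

$$\mathbb E\langle v,\xi\rangle^2\le C\|v\|^2\quad\text{for all }v,\qquad\mathbb E\|\xi\|^2\le CD.\tag{7}$$

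For type (a), (6) gives $(\mathbb E\hat\tau_j(X_j)^2)^{1/2}\le C\sum_r r2^{-r/2}\le C$, which suffices. For types (b) and (c), $2\xi$ is a signed sum of four values of $\Phi\otimes\Psi$, each at a point whose density is bounded by $C$. The function $\langle v,\Phi\otimes\Psi\rangle$ is obtained from $v$ by convolution and cell averaging, which are bounded operators on $L_2$. Also $\int_{[0,1]^{|J|+1}}\|\Phi\otimes\Psi\|^2\le CD$. This proves (7).

The average $\bar Y$ is the inner product of two independent copies of $\hat\theta$, so $\mathbb E\bar Y=\|\theta\|^2$. By (7), both $\operatorname{Var}\bar Y$ and $N^{-2}\mathbb E\sum Y_i^2$ are at most $s=C(\|\theta\|^2/n+D/n^2)$. By the inequalities of Chebyshev and Markov,

$$\mathbb P\{T\le\sqrt{2x}\}\le\mathbb P\Big\{\bar Y\le\frac{\|\theta\|^2}2\Big\}+\mathbb P\Big\{\frac{2x}{N^2}\sum Y_i^2\ge\frac{\|\theta\|^4}4\Big\}\le\frac{16xs}{\|\theta\|^4}\le\varepsilon.\qquad\square$$

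### 4.3. Two Inequalities for Associated Vectors

Put $\eta(f)=\sum_{j<k}\operatorname{Cov}(X_j,X_k)$.

**Lemma 2** (cf. [18, 5]). *If $f\in\mathcal A$ and $G\in C^2$ satisfies $|\partial_j\partial_kG|\le\Lambda$ for all $j\ne k$, then $|\int G\,(f-f_0)|\le\Lambda\eta(f)$.*

*Proof.* Replace $X_d,X_{d-1},\dots,X_2$ in turn by independent copies. Let $G_k$ be $G$ with the coordinates after the $k$th integrated against their marginals. Replacing $X_k$ changes the expectation by

$$\int_0^1\operatorname{Cov}\big(\partial_kG_k(X_1,\dots,X_{k-1},t),\mathbf 1\{X_k>t\}\big)\,dt.$$

Both functions $\Lambda\sum_{j<k}x_j\pm\partial_kG_k(x,t)$ are nondecreasing in $x$. By association, the change is at most $\Lambda\sum_{j<k}\operatorname{Cov}(X_j,X_k)$ in absolute value. □

For an increasing set $A$ in the unit cube, let $q_j^A(u)$ be the length of its section through $u$ in direction $j$. This function does not depend on $u_j$ and is nondecreasing in the other coordinates. Put $I_j(A)=\int q_j^A(1-q_j^A)$ and $I(A)=\sum_jI_j(A)$. Then

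$$\|\mathbf 1_A-q_j^A\|_1=2I_j(A),\qquad I(A)\ge|A|(1-|A|),\tag{8}$$

the second relation being the Efron–Stein inequality.

The next lemma bounds the error in approximating a monotone function on a grid by its covariances with scores. Given a partition of each axis of $[0,1]^m$ into intervals, let $V$ be uniform on the cube and let $V'$ be uniform on the cell containing $V$.

**Lemma 3.** *Let $U\in[0,1]^m$, $m<d$, be associated, with uniform marginals and a density $p$ such that $\|p-1\|_1\le\varrho$, where $\varrho\ge1/n$. Let $\tau_j$ be nondecreasing functions bounded in absolute value by $\Lambda\ge1$, and put $\chi_j(s)=\operatorname{Cov}(\tau_j(V_j),\mathbf 1\{V_j>s\})$. Suppose that, for some sets $E_j$ of length at most $\nu$ and all $s\in[0,1]$,*

$$\chi_j(s)\ge\tfrac12s(1-s),\qquad\mathbb P\{s\text{ lies between }V_j\text{ and }V_j',\ V_j\notin E_j\}\le b\,\chi_j(s).\tag{9}$$

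*Then there is a set $\mathcal B$ with $|\mathcal B|\le m\nu+C\Lambda\varrho\log^mn$ such that every nondecreasing $H:[0,1]^m\to[0,1]$ satisfies*

$$\mathbb E\,|H(V)-H(V')|\,\mathbf 1\{V,V'\notin\mathcal B\}\le2b\sum_j\operatorname{Cov}(H(U),\tau_j(U_j)).$$

*Proof.* Put $z=16m\Lambda\varrho$. Let $\mathcal B$ be the union of the sets $\{u_j\in E_j\}$, $\{\prod u_j<z\}$ and $\{\prod(1-u_j)<z\}$. It has the stated measure. By integration over level sets, we may take $H=\mathbf 1_A$ with $A$ increasing. The right side is nonnegative by association.

If $|A|<z$, then $A\subset\mathcal B$, because $A$ contains the upper orthant of each of its points. Likewise, $|A^c|<z$ implies $A^c\subset\mathcal B$. In both cases the left side is zero.

Otherwise, (8) and (9) give

$$\kappa:=\sum_j\operatorname{Cov}(\mathbf 1_A(V),\tau_j(V_j))=\sum_j\int\chi_j(1-q_j^A)\ge\tfrac12|A|(1-|A|)\ge4m\Lambda\varrho.$$

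Since $U$ and $V$ have the same marginals, replacing $V$ by $U$ changes this sum by at most $2m\Lambda\varrho\le\kappa/2$. So the right side is at least $b\kappa$.

Now pass from $V$ to $V'$ one coordinate at a time. At step $j$ the other coordinates are uniform and independent of $(V_j,V_j')$. The indicator can change only if $1-q_j^A$ lies between $V_j$ and $V_j'$. By (9), the left side is at most $b\kappa$. □

### 4.4. Proof of Theorem 3

By Lemma 1, the test rejects with conditional probability at least $1-\varepsilon$ unless

$$|\theta|\le C\sqrt{\ell/n}\ \ \text{for type (a)},\qquad\|\theta\|^2\le C\frac{\sqrt{D\lambda}+\lambda}n\ \ \text{for types (b), (c)},\tag{10}$$

for all the statistics that it uses. It is therefore enough to bound $\delta(f)$ under (6) and (10). Note that (10) gives $\eta(f)\le C\sqrt{\ell/n}$.

Put $g_k=f_{\{1,\dots,k\}}-f_{\{1,\dots,k-1\}}f_k$ and $\delta_k=\|f_{\{1,\dots,k\}}-f_1\cdots f_k\|_1$. Then $\delta_1=0$, $\delta_d=\delta(f)$, and $\delta_k\le\delta_{k-1}+\|g_k\|_1$. The functions $g_k$ and $f-f_0$ have bounded $C^\beta$ norm. Convolution with $K_h$, in one coordinate or in all of them, therefore changes them by at most $Ch^\beta$ in every $L_p$ norm.

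**4.4.1. Arbitrary dependence.** For type (b) with $h=h_0$ and $J=\{1,\dots,k-1\}$, we have $\theta=K_h^{\otimes k}*g_k$. By (10),

$$\|g_k\|_1\le\|g_k\|_2\le Ch_0^\beta+\|\theta\|\le C\varphi_{\mathcal O}.$$

Hence $\delta(f)\le C\varphi_{\mathcal O}$.

**4.4.2. Study of $\mathcal A$.** Put $g=f-f_0$. Apply Lemma 2 to $G=K_h^{\otimes d}*\operatorname{sign}(K_h^{\otimes d}*g)$, whose second derivatives are at most $Ch^{-2}$. This gives

$$\|K_h^{\otimes d}*g\|_1\le C\eta(f)h^{-2},\qquad 0<h\le1.\tag{11}$$

Adding the bias $Ch^\beta$ and optimizing in $h$, we get $\delta(f)\le C\eta(f)^{\beta/(\beta+2)}$. Together with 4.4.1, this yields $\delta(f)\le C\varphi_{\mathcal A}$.

**4.4.3. Study of $\mathcal R$.** We prove $\delta_k\le C\varphi_k$ by induction on $k$. Let $J=\{1,\dots,k-1\}$, $h=h_k$, $M=M_k$ and $U=(F_j(X_j))_{j\in J}$. This vector is associated, and its density is within $\varrho=\delta_{k-1}+1/n$ of $1$ in $L_1$. Transport the $M$-cells and the scores by the maps $F_j$, so that $\hat\tau_j(X_j)=\tau_j(U_j)$ almost surely. We may take $\Lambda=\log^2n$.

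We first verify (9). A jump of $\tau_j$ of size $r$ at the point $t$ contributes $r\min(s,t)(1-\max(s,t))$ to $\chi_j(s)$. By (6), the jump of size $2$ at the empirical median lies in $[1/4,3/4]$. This gives the first inequality in (9).

If $s$ lies in the image of a layer of order $r$, the jumps of sizes $1,\dots,r$ on the same side give $\chi_j(s)\ge cr^22^{-r}$. If moreover $2^{-r}\ge Mn^{-4/5}$, then by (6) the interval containing $s$ has length at most $2r^22^{-r}/M$. Let $E_j$ be the image of the remaining layers and of the two end intervals. Then (9) holds with

$$b=C/M,\qquad\nu=C(n^{-1/2}+Mn^{-4/5}).$$

By (5) and the induction hypothesis, the set $\mathcal B$ of Lemma 3 satisfies $\varrho+|\mathcal B|=o(\varphi_k)$.

Let $\mu_u$ be the conditional law of $X_k$ given $U=u$, chosen so that $H_t(u)=\mu_u((t,1])$ is nondecreasing in $u$. Put $W(u)=K_h*\mu_u-K_h*f_k\in L_1(\mathbb R)$. Then $\|W(u)\|_1\le C$, and integration by parts gives

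$$\|W(u)-W(u')\|_1\le\frac Ch\int_0^1|H_t(u)-H_t(u')|\,dt.$$

Apply Lemma 3 to each $H_t$ and integrate in $t$. By (10) and (4),

$$\mathbb E\|W(V)-W(V')\|_1\le C|\mathcal B|+\frac C{Mh}\sum_{j<k}\operatorname{Cov}(X_k,\hat\tau_j(X_j))\le C\varphi_k.\tag{12}$$

Let $\theta$ be the parameter of the statistic of type (c) with these $J,k,M,h$. It is a function supported in a set of volume at most $3$, and

$$\|\theta\|_1=\sum_Q\big\|\mathbb E\,W(U)\mathbf 1\{U\in Q\}\big\|_1,$$

where $Q$ runs over the transported cells. On the other hand, $\|g_k\|_1\le Ch^\beta+\mathbb E\|W(U)\|_1$. Replacing $U$ by $V$ changes both expressions by at most $C\varrho$. For $V$, Jensen's inequality gives

$$\mathbb E\|W(V)\|_1-\sum_Q\big\|\mathbb E\,W(V)\mathbf 1\{V\in Q\}\big\|_1\le\mathbb E\|W(V)-W(V')\|_1.$$

Thus (12) yields $\|g_k\|_1\le C\varphi_k+\sqrt3\,\|\theta\|_2$. Finally $D\le CM^{k-1}/h$, so (10), (4) and (5) give $\|\theta\|_2\le C\varphi_k$. This completes the induction.

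**4.4.4. Study of $\mathcal C$.** Put $\bar\eta=\eta(f)+1/n$. We show by induction on $d$ that

$$\delta(f)\le C\bar\eta(\log n)^{d^2}.\tag{13}$$

The case $d=1$ is trivial. Let $p$ be the density of $U=(F_j(X_j))_{j\le d}$. Subvectors inherit the assumptions, so each $(d-1)$-dimensional marginal of $p$ is within $\varrho=C\bar\eta(\log n)^{(d-1)^2}$ of $1$ in $L_1$.

Let $R=\lceil C_0\log n\rceil$, with $C_0$ large. The partition of level $l\ge0$ cuts each layer of order $r<R$ into $2^l$ equal parts and keeps the two end intervals. The partition of level $-1$ is trivial. These partitions are nested. They satisfy (9) with $\tau_j(u)=u$, $b=2^{2-l}$, and $E_j$ the union of the two end intervals of length $2^{-R}$. Let $\Pi_l^S$ denote averaging over the intervals of level $l$ in the coordinates of $S$, and let $\Pi_l$ denote averaging in all coordinates.

Fix $k$ and let $J$ be the complement of $\{k\}$. Since $U_j$ is stochastically increasing in $U_k$, the function $t\mapsto\operatorname{Cov}(U_j,\mathbf 1\{U_k>t\})$ is concave and nonnegative. It is therefore at most twice its integral, that is, at most $2\operatorname{Cov}(U_j,U_k)$. By association this is at most $2L^2\eta(f)$, because the functions $Lx-F_j(x)$ are nondecreasing.

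Let $W(u_J)$ be the histogram of level $l+1$ of the conditional law of $U_k$, and put $H_t(u_J)=\mathbb P\{U_k>t\mid U_J=u_J\}$. Then $\|\Pi^{\{k\}}_{l+1}p-W\|_1\le\varrho$, and

$$\|W(v)-W(v')\|_1\le2\sum_t|H_t(v)-H_t(v')|,$$

where $t$ runs over the $O(2^l\log n)$ endpoints of level $l+1$. Lemma 3, applied at level $l$, gives

$$\big\|\Pi_{l+1}^{\{k\}}p-\Pi_l^J\Pi_{l+1}^{\{k\}}p\big\|_1\le2\varrho+4|\mathcal B|+C\bar\eta\log n\le C\varrho\log^{d-1}n.\tag{14}$$

Put $\Pi'=\Pi_{l+1}^{\{1\}}\Pi_l^{\{2,\dots,d\}}$. Applying the contraction $\Pi_{l+1}$ in (14) with $k=1$ bounds $\|\Pi_{l+1}p-\Pi'p\|_1$. Applying $\Pi'$ in (14) with $k=2$ bounds $\|\Pi'p-\Pi_lp\|_1$. Summing over $-1\le l<R$, we obtain $\|\Pi_Rp-1\|_1\le C\varrho\log^dn$.

It remains to compare $p$ with $\Pi_Rp$. In the original coordinates $p$ is $f/f_0$, and $f$ and the $f_j$ are Hölder of order $\beta'=\min(\beta_*,1)$. Suppose that a cell of level $R$ contains a point $x$ with $\min_jf_j(x_j)\ge1/n$. Then $f_j\ge1/(2n)$ within distance $cn^{-1/\beta'}$ of $x_j$. For $C_0$ large, the sides of the cell are thus at most $4n2^{-R}$, and $f/f_0$ oscillates on it by at most $Cn^{2d}(n2^{-R})^{\beta'}\le C/n$. The other cells have total probability at most $d/n$. Hence $\|p-\Pi_Rp\|_1\le C/n$.

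Since $(d-1)^2+d\le d^2$, this proves (13) and the theorem. □

### 4.5. Proof of Theorem 4

**4.5.1. Construction of the alternatives.** Let $\omega$ be a $C^\infty$ density on $\mathbb R$ that is positive exactly on $(0,1)$, with distribution function $F_*$. Put $f_*(x)=\prod_j\omega(x_j)$ and $L_0=1+\sup_{\beta\le\beta^*}\|f_*\|_{C^\beta}$. To a density $p$ on $[0,1]^d$ with uniform marginals attach

$$f(x)=p(F_*(x_1),\dots,F_*(x_d))\,f_*(x).$$

This change of variables preserves the four classes and likelihood ratios, and $\delta(f)=\|p-1\|_1$. We may therefore work with $p$.

Let $\psi$ be an orthonormal wavelet of class $C^{\lceil\beta^*\rceil}$, supported in $[0,S]$ with $S$ an integer, and with two vanishing moments [7]. Let $\Gamma=[1/4,3/4]^d$. For small powers of two $h\le b$ and signs $\zeta_s=\pm1$, put

$$g(u)=a\sum_s\zeta_s\,\psi\Big(\frac{u_d}h-Ss_d\Big)\prod_{j<d}\psi\Big(\frac{u_j}b-Ss_j\Big).$$

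The sum is over those $s\in\mathbb Z^d$ whose term is supported in $\Gamma$. The supports have disjoint interiors, and their number is of order $1/v$, where $v=b^{d-1}h$. We have $\|g\|_1\asymp\|g\|_\infty\asymp a$. Moreover, $g$ integrates to zero in each coordinate and is orthogonal to all multilinear polynomials.

We take $p=1+w+g$, where the trend $w$ has size $\eta$. For $\mathcal O$ and $\mathcal A$, let $b=h$ and

$$1+w(u)=\frac12\prod_j\big(1+\sqrt\eta\,(2u_j-1)\big)+\frac12\prod_j\big(1-\sqrt\eta\,(2u_j-1)\big).$$

For $\mathcal R$, let

$$w(u)=\eta\,(2u_d-1)\sum_{j<d}(2u_j-1).$$

In both cases $w$ is multilinear with coefficients $O(\eta)$. For small $a$ and $\eta$, $p$ is a density with uniform marginals, and

$$\delta(f)\ge ca-C\eta,\qquad\|f-f_*\|_{C^\beta}\le C(\eta+ah^{-\beta}).$$

**4.5.2. Positive dependence of the alternatives.**

**Lemma 4.** *There are $c_1,C_1>0$ such that the following hold for $a,\eta\le c_1$ and for every choice of signs:*

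1. *$p\in\mathcal O$ if $\eta\ge C_1ah^d$;*
2. *$p\in\mathcal A$ if $\eta\ge C_1ah^2$;*
3. *$p\in\mathcal R$ if $\eta\ge C_1ah/b$.*

*Proof of 1.* Expanding the products shows that the integral of $w$ over an upper or lower orthant is nonnegative. It is at least $c\eta$ if the vertex lies in $\Gamma$. The integral of $g$ is zero unless the vertex lies in $\Gamma$. In that case at most one term contributes, and it contributes at most $Cah^d$ in absolute value.

*Proof of 2.* It suffices to show that any two increasing sets $A,B$ have nonnegative covariance. Let $P_t$, $|t|\le1/2$, be the product law with marginal densities $1+t(2u-1)$. Then $\bar P=(P_{\sqrt\eta}+P_{-\sqrt\eta})/2$ has density $1+w$. We claim that

$$\operatorname{Cov}_{\bar P}(\mathbf 1_A,\mathbf 1_B)\ge c\max_iI_i(A)I_i(B)+c\,\eta\,I(A)I(B).\tag{15}$$

Product laws are associated. Hence the covariance under $P_t$ is at least that of the conditional expectations given the $i$th coordinate. The latter equals $\mathbb E[\min(q,q')-qq']$, where $q$ and $q'$ are the $P_t$-probabilities of the sections of $A$ and $B$, in direction $i$, through two independent points. Now

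$$\min(q,q')-qq'\ge q(1-q)\,q'(1-q'),$$

and the marginal densities lie in $[1/2,3/2]$. So the covariance under $P_t$ is at least $cI_i(A)I_i(B)$. Also,

$$\frac d{dt}P_t(A)=\sum_i\int q_i^A(1-q_i^A)\prod_{j\ne i}\big(1+t(2u_j-1)\big)\,du\ge cI(A),$$

and likewise for $B$. The formula of total covariance gives (15).

Adding $g$ changes the covariance by

$$\mathcal E=\int_{A\cap B}g-\bar P(B)\int_Ag-\bar P(A)\int_Bg-\int_Ag\int_Bg.$$

We show that $|\mathcal E|$ is at most the right side of (15). Choose $i$ maximizing $I_i(A)$ and $j$ maximizing $I_j(B)$. Since $g$ integrates to zero in each coordinate, (8) gives

$$\Big|\int_Ag\Big|=\Big|\int(\mathbf 1_A-q_j^A)g\Big|\le CaI_j(A),\qquad\Big|\int_Bg\Big|\le CaI_i(B).\tag{16}$$

Suppose first that $\mathbf 1_B$ equals a constant $e\in\{0,1\}$ on $\Gamma$. Then $\mathcal E=(e-\bar P(B))\int_Ag$. The set where $\mathbf 1_B=e$ has measure at least $|\Gamma|$, so

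$$|e-\bar P(B)|\le C|B|(1-|B|)\le CI_j(B).$$

Thus $|\mathcal E|\le CaI_j(A)I_j(B)$, which suffices for small $a$. The case where $\mathbf 1_A$ is constant on $\Gamma$ is symmetric.

Otherwise both sets contain $[3/4,1]^d$ and miss $[0,1/4]^d$. By (8), $I_i(A)\ge c$ and $I_j(B)\ge c$. If $i=j$, the right side of (15) is at least $c$, while $|\mathcal E|\le Ca$.

If $i\ne j$, the right side of (15) is at least $c\,(I_j(A)+I_i(B)+\eta)$. By (8),

$$\Big|\int_{A\cap B}g-\int q_j^Aq_i^B\,g\Big|\le Ca\big(I_j(A)+I_i(B)\big).$$

Fix all coordinates other than $u_i$ and $u_j$. Then $q_j^A$ is a nondecreasing function of $u_i$ alone, and $q_i^B$ is a nondecreasing function of $u_j$ alone. Both take values in $[0,1]$, so their product is an average of indicators of quadrants. The integral of $g$ over a quadrant in $(u_i,u_j)$ involves at most one term and is at most $Cah^2$ in absolute value. With (16), we obtain

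$$|\mathcal E|\le Ca\big(I_j(A)+I_i(B)+h^2\big).$$

This suffices when $a\le c_1$ and $\eta\ge C_1ah^2$.

*Proof of 3.* The first $d-1$ coordinates are independent. Given them, the last coordinate exceeds $t$ with probability

$$1-t+\eta\,t(1-t)\sum_{j<d}(2u_j-1)+\int_t^1g\,du_d.$$

The derivative of the integral in $u_j$ vanishes unless $t\in[1/4,3/4]$, and it is always at most $Cah/b$ in absolute value. It is therefore dominated by $2\eta t(1-t)$. □

**4.5.3. The whole parametric family.** Fix $\mathcal P\in\{\mathcal O,\mathcal A,\mathcal R\}$ and a small $\sigma>0$. The constants below do not depend on $\sigma$. For a given $\beta$ take

$$a=\sigma\varphi_{\mathcal P},\qquad h=[\varphi_{\mathcal P}^{1/\beta}].$$

In the case of $\mathcal R$ take $b=1/M_d$; then $h/b\to0$ by (4) and (5). Let $\eta$ be the smallest value allowed by Lemma 4. In every case $\eta=o(a)$. Hence, for all signs, $f\in\Sigma(\beta,L)\cap\mathcal P$ and $\delta(f)\ge c\sigma\varphi_{\mathcal P}$. Furthermore,

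$$n\eta^2\le C\sigma^2\ell,\qquad n^2a^4v\le C\sigma^4\lambda.\tag{17}$$

For $\mathcal R$ these are the two relations in (4). For $\mathcal A$ they follow from the two terms in the definition of $\varphi_{\mathcal A}$. For $\mathcal O$ the second follows from the definition of $\varphi_{\mathcal O}$, and the first from $n\varphi_{\mathcal O}^2h^{2d}\le\sqrt\lambda\,h^{3d/2}\to0$.

The quantity $\varphi_{\mathcal P}^{1/\beta}=n^{-2/(4\beta+d_{\mathcal P})+o(1)}$ is continuous in $\beta$. We can therefore choose $R\ge c\log n$ values of $\beta$ in $[\beta_*,\beta^*]$ with distinct $h$. Our prior selects one of them uniformly and then draws independent uniform signs.

**4.5.4. Proof of the result.** Let $Z_n$ be the likelihood ratio of the resulting mixture with respect to $f_*$. Let $p,p'$ be independent draws from the prior. Trends are orthogonal to oscillations, so

$$\mathbb E_{f_*}Z_n^2=\mathbb E\big(1+\langle w,w'\rangle+\langle g,g'\rangle\big)^n\le e^{C\sigma^2\ell}\,\mathbb Ee^{n\langle g,g'\rangle}.$$

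If the two values of $\beta$ differ, then $\langle g,g'\rangle=0$, by orthogonality of the wavelets in the last coordinate. If they agree, then $\langle g,g'\rangle=a^2v\sum_s\zeta_s\zeta_s'$, and the conditional expectation of $e^{n\langle g,g'\rangle}$ is at most $\exp(Cn^2a^4v)$. By (17),

$$\mathbb E_{f_*}Z_n^2\le e^{C\sigma^2\ell}\Big(1-\frac1R+\frac{e^{C\sigma^4\lambda}}R\Big).\tag{18}$$

Recall that $\alpha_n=e^{-\ell}$ and $e^\lambda=e^\ell\log n$. For small $\sigma$ we get

$$\alpha_n\operatorname{Var}_{f_*}Z_n\le e^{-\ell}\big(e^{C\sigma^2\ell}-1\big)+R^{-1}(\log n)^{C\sigma^4}\le C\sigma^2+o(1).$$

If $\Delta_n$ has level $\alpha_n$ at $f_*$, the Cauchy–Schwarz inequality bounds its average power by

$$\mathbb E_{f_*}\Delta_nZ_n\le\alpha_n+\big(\alpha_n\operatorname{Var}_{f_*}Z_n\big)^{1/2}\le\alpha_n+C\sigma+o(1).$$

Taking $\sigma$ small proves the theorem for $\mathcal O$, $\mathcal A$ and $\mathcal R$.

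For $\mathcal C$, use the single density $p=1+\eta(2u_1-1)(2u_2-1)$ with $\eta=\sigma\sqrt{\ell/n}$. It belongs to $\mathcal C$ and satisfies $\delta(f)=\eta/4$ and $\mathbb E_{f_*}Z_n^2\le e^{\sigma^2\ell}$. The same conclusion follows. □

### 4.6. Proof of Theorem 1 and Remark 4

Section 4.4 used only the statistics of type (a) and those with the parameters (3). For $\Delta_{n,\beta}$ the number $\pi_n$ is bounded, so the argument applies with $\lambda=\ell$ and gives the upper bounds. For the lower bounds, repeat Section 4.5 with $\lambda=\ell$ and a single value of $\beta$. Then (18) becomes $\mathbb E_{f_*}Z_n^2\le e^{C\sigma^2\ell}$, and the proof ends as before. This proves Theorem 1.

We turn to the $L_2$ distance. The lower bounds carry over because $\|\cdot\|_2\ge\|\cdot\|_1$ on the cube. Section 4.4.1 bounds $\|g_k\|_2$, and $g=f-f_0$ equals $\sum_kg_k\prod_{j>k}f_j$. Hence $\|g\|_2\le C\varphi_{\mathcal O}$ under (10).

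Let $f\in\mathcal A$ and $\beta<2$. By (11), the difference $(K_{h/2}^{\otimes d}-K_h^{\otimes d})*g$ has $L_1$ norm at most $C\eta(f)h^{-2}$. Its supremum norm is at most $Ch^\beta$, so its $L_2$ norm is at most $C\eta(f)^{1/2}h^{\beta/2-1}$. Similarly, $\|K_1^{\otimes d}*g\|_2\le C\eta(f)^{1/2}$. Summing over dyadic scales, with a constant that now depends on $\beta$, gives

$$\|g\|_2\le C\big(\eta(f)^{1/2}h^{\beta/2-1}+h^\beta\big).$$

Optimizing in $h$ yields $\|g\|_2\le C\eta(f)^{\beta/(\beta+2)}$. For $\beta=2$, apply Lemma 2 to $G=K_h^{\otimes d}*g$ and let $h\to0$. This gives $\|g\|_2^2\le C\eta(f)$, which is the same bound. □
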